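# Finite-Sample Limits of Uncoupled Interventions for Causal Representation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal representation learning (CRL) is identifiable from observational data and two hard interventions per latent node, even when the interventions are **uncoupled**, so that the learner is not told which environments share a target (Varıcı et al., 2024). This paper proves that this guarantee has no polynomial-sample version. The lower bound holds for orthogonal transformations, additive Gaussian noise, Gaussian interventions, and a known graph. With $n$ nodes, in-degree $\Delta$, and mechanisms whose derivatives have scale $\Lambda\ge1$, every learner needs $(1+2\Lambda^2)^{(\Delta-1)/4}/\mathrm{poly}(n)$ samples. This is exponential in $n$ on dense graphs, and unbounded already for $n=3$ when $\Lambda$ is unrestricted. An upper bound shows that the true order is $\Lambda^{\Theta(\Delta)}$ once $\Lambda\ge\mathrm{poly}(n)$. In the same family, with no bound on $\Delta$ or $\Lambda$, $O(n^2\log n)$ samples suffice if the two interventions are **coupled**, and $\mathrm{poly}(n)$ samples suffice with **three** uncoupled interventions per node.

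## 1 INTRODUCTION

Let $Z=[Z_1,\dots,Z_n]^\top$ be latent variables generated along a directed acyclic graph (DAG) $\mathcal G$. They are observed only through

$$X=g(Z),$$

where $g$ is unknown. Interventional CRL seeks to recover $Z$ from samples of $X$ collected in several environments, each of which replaces the mechanism of one unknown node.

Von Kügelgen et al. (2023) proved identifiability from two hard interventions per node when the learner knows the *coupling*, that is, which environments have the same target. Varıcı et al. (2024) showed that observational data make the coupling unnecessary. Their algorithm, GSCALE-I, is provably correct when given exact score differences, and they identify the estimation of these differences as its practical bottleneck. This raises two questions:

- **Cost of uncoupling:** can any learner that works from samples dispense with the coupling at a moderate cost?
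- **Number of interventions:** if not, how many uncoupled interventions per node can replace the coupling?

**Table 1:** Samples per environment for latent recovery at constant accuracy. All interventions are hard.

| Work | Transform | Latent model | Interv. per node | Samples |
|---|---|---|---|---|
| von Kügelgen et al. (2023) | General | General | 2 coupled | population level |
| Varıcı et al. (2024) | General | General | 2 uncoupled | population level |
| **Theorem 1** | Orthogonal | Additive Gaussian | 2 uncoupled | $\ge n^{-O(1)}(1+2\Lambda^2)^{(\Delta-1)/4}$ |
| **Theorem 2** | Orthogonal | Additive Gaussian | 2 uncoupled | $\le(n\Lambda)^{O(\Delta)}$ |
| **Theorem 3** | Orthogonal | Additive Gaussian | 2 coupled | $O(n^2\log n)$ |
| **Theorem 4** | Orthogonal | Additive Gaussian | 3 uncoupled | $n^{O(1)}$ |

This paper answers both questions within one family of models with nonparametric mechanisms. The contributions are as follows.

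- On impossibility, we show that two uncoupled interventions per node require exponentially many samples. Every hard instance satisfies the assumptions of Varıcı et al. (2024), so the bound applies to their general setting.
- On achievability, we match the lower bound up to a constant in the exponent when $\Lambda$ is polynomially large. We also show that revealing the coupling removes all dependence on $\Delta$ and $\Lambda$.
- We show that a third uncoupled intervention removes this dependence too. In this family, three is exactly the number of uncoupled interventions per node needed for polynomial sample complexity.

### 1.1 Background

In the density ratio of two environments with the same target, all observational mechanisms cancel. A learner who knows the coupling therefore never has to estimate them.

A learner who does not know the coupling must rule out false pairs. Our lower bound rests on two observations about this task. First, with one hidden confounder, a false coupling can explain all environments exactly, including the observational one. Second, a shared function of many parents acts as a hidden confounder until there are enough samples to learn it.

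### 1.2 Related Work

The closest study is Varıcı et al. (2024). Its journal extension (Varıcı et al., 2025) also proves identifiability from one hard intervention per node under linear transformations. Both give population-level guarantees. Acartürk et al. (2024) give finite-sample upper bounds for linear transformations and soft interventions by way of score estimation. Lee et al. (2026) give finite-sample bounds for linear mechanisms and multi-node interventions. We know of no earlier separation between coupled and uncoupled environments.

Several ideas used here come from elsewhere. Robins et al. (2003) showed that causal identifiability need not yield uniform consistency. Hiding dependence in the fine structure of continuous covariates is the device behind the lower bounds of Robins et al. (2009) and Shah and Peters (2020). Lemma 2 is a Gaussian-process form of that device. Buchholz et al. (2023) use classification with quadratic log-odds for CRL, and our analysis of this estimator uses the small-ball method (Mendelson, 2015). Lemma 4 is a quantitative form of the eldest-mismatched-node argument of Varıcı et al. (2024). The main additional ingredients are the symmetric block of Lemma 1 and the cycle argument for Theorem 4.

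## 2 PROBLEM SETTING

**Notations.** Throughout, $n\ge3$, and $c,C>0$ are absolute constants that may change between occurrences. For unit vectors, $\angle(u,v)=\arccos|u^\top v|$, which is a metric on lines. We write $\mathcal Q$ for the space of functions $Q(x)=a+x^\top\mathbf Mx$ with $\mathbf M$ symmetric, and we call $\mathbf M$ the matrix of $Q$.

**Latent causal structure.** Node $i$ has parents $\mathrm{Pa}(i)$, and $\overline{\mathrm{Pa}}(i)=\mathrm{Pa}(i)\cup\{i\}$. The data follow

$$Z_i=f_i(Z_{\mathrm{Pa}(i)})+N_i,\qquad X=\mathbf GZ .$$

The $f_i$ are twice continuously differentiable, and the $N_i\sim\mathcal N(0,\sigma_i^2)$ are independent. The matrix $\mathbf G$ is orthogonal with columns $g_1,\dots,g_n$, so $Z_i=g_i^\top X$.

**Interventional environments.** There is an observational environment, labeled $0$, and there are $k\in\{2,3\}$ interventional environments per node. An environment $e$ with target $i$ replaces the equation of $Z_i$ by an independent draw from $\mathcal N(0,\tau_e^2)$. We write $P_e$, $p_e$, and $\mathbb E_e$ for the law of $X$, its density, and expectation in environment $e$.

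For $k=2$, the environments come in two lists, $\mathcal E^1,\dots,\mathcal E^n$ and $\tilde{\mathcal E}^1,\dots,\tilde{\mathcal E}^n$, each of which targets every node once. The *coupling* is the partition of the interventional labels by target.

**Assumption 1 (Discrepancy).** For each node, its noise variance and its $k$ intervention variances lie in $[1/4,4]$ and differ pairwise by at least $1/12$.

**Assumption 2 (Conditioning).** In every environment, $\mathbb E\exp(Z_i^2/16)\le2$ for all $i$. Moreover, for symmetric $\mathbf M$ with $\|\mathbf M\|_F=1$, the variable $Y=Z^\top\mathbf MZ-\mathbb E[Z^\top\mathbf MZ]$ satisfies $\|Y\|_{L^2}\ge1/2$ and $\|Y\|_{L^4}\le16$.

**Assumption 3 (Complexity).** Every node has at most $\Delta$ parents. In every environment, $\mathbb E(\partial_jf_i)^4\le\Lambda^4$ and $\mathbb E(\partial_j\partial_lf_i)^2\le\Lambda^4$ for all $i,j,l$.

Let $\mathcal M_k(n)$ be the class of models satisfying Assumptions 1 and 2. Let $\mathcal M_k(n,\Delta,\Lambda)$ be the subclass also satisfying Assumption 3, where $2\le\Delta\le n-1$ and $\Lambda\ge1$.

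The ratio of two Gaussian densities with different variances has one critical point. Assumption 1 thus implies the pairwise interventional discrepancy required by Varıcı et al. (2024, Theorem 1). By that theorem, the latent variables and the DAG of every model in $\mathcal M_2(n)$ are identifiable without the coupling.

**Statement of the objective.** A learner receives $N$ independent samples from each environment and returns unit vectors $\hat g_1,\dots,\hat g_n$. A *coupled* learner also receives the coupling, and an *uncoupled* learner does not.

**Definition 1 ($\varepsilon$-recovery).** The output achieves $\varepsilon$-recovery if $\angle(\hat g_{\pi(i)},g_i)\le\varepsilon$ for some permutation $\pi$ and all $i$. A sample size *suffices* for a class if some learner achieves this with probability at least $2/3$ on every model in the class.

We always take $0<\varepsilon<\pi/8$.

## 3 IMPOSSIBILITY AND ACHIEVABILITY RESULTS

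The main result is the following lower bound.

**Theorem 1 (Two Uncoupled Environments: Lower Bound).** Let $m=\lfloor(n-\Delta+1)/2\rfloor$. There is an absolute constant $C$ such that, whenever

$$1\le N\le n^{-C}(1+2\Lambda^2)^{(\Delta-1)/4},$$

there is a prior on $\mathcal M_2(n,\Delta,\Lambda)$ under which every uncoupled learner

1. achieves $\varepsilon$-recovery with probability at most $2^{-m}+0.01$;
2. guesses the coupling with probability at most $2^{-m}+0.01$;
3. leaves, in expectation, at least $m-0.01$ columns of $\mathbf G$ at angle at least $\pi/8$ from all its outputs.

This holds even if the learner is given the DAG, all variances, and the targets of $\mathcal E^1,\dots,\mathcal E^n$.

For $\Lambda=1$ and $\Delta=\lfloor n/2\rfloor$, the theorem requires $2^{\Omega(n)}$ samples. For $\Delta=o(n)$, almost half of the variables are missed below the threshold. Letting $\Lambda\to\infty$ shows that no finite sample size suffices for $\mathcal M_2(3)$.

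The bound covers GSCALE-I combined with any score estimator. It is also unaffected by applying a known injective map to $X$. In particular, it holds for transformations $\tanh(\mathbf GZ)$, the form used in the experiments of Varıcı et al. (2024).

**Theorem 2 (Two Uncoupled Environments: Upper Bound).** For an uncoupled learner on $\mathcal M_2(n,\Delta,\Lambda)$, $N=(n\Lambda)^{C\Delta}+Cn^2\varepsilon^{-2}\log n$ samples suffice.

Hence, for fixed $\varepsilon$ and $\Lambda\ge n^C$, the sample complexity is $\Lambda^{\Theta(\Delta)}$. The next two results give two ways to avoid this cost. Neither needs Assumption 3 or observational samples.

**Theorem 3 (Two Coupled Environments).** For a coupled learner on $\mathcal M_2(n)$, $N=Cn^2\varepsilon^{-2}\log n$ samples suffice. The learner uses only logistic regression and eigenvector computations.

**Theorem 4 (Three Uncoupled Environments).** For an uncoupled learner on $\mathcal M_3(n)$, $N=n^C\varepsilon^{-2}$ samples suffice.

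## 4 HARD INSTANCES AND ALGORITHMS

### 4.1 Hard Instances

**Step 1 – Graph:** Put $r=\Delta-1$. Split the nodes into $m$ blocks $(u_t,v_t)$ and $n-2m\ge r$ roots. Let $W$ collect the first $r$ root variables. Each root is $\mathcal N(0,1)$, with intervention variance $2$ in the first list and $3$ in the second.

**Step 2 – Mechanisms:** Draw independent centered Gaussian processes $F_1,\dots,F_m$ on $\mathbb R^r$ with covariance

$$\kappa(w,w')=\exp(-\Lambda^2\|w-w'\|^2/2).$$

Almost surely, they are smooth and depend on every argument. They are drawn once and shared by all samples and environments. Set

$$Z_{u_t}=\tfrac13F_t(W)+N_{u_t},\qquad Z_{v_t}=\tfrac13Z_{u_t}-\tfrac12F_t(W)+N_{v_t},\tag{1}$$

with the following variances.

| Node | Noise | First list | Second list |
|---|---|---|---|
| $u_t$ | $8/9$ | $3$ | $3/4$ |
| $v_t$ | $5/12$ | $1$ | $1/2$ |

**Step 3 – Transformation and labels:** Independently draw a uniform $\omega\in\{0,1\}^m$. Let $\mathbf G$ be the identity on the roots and on blocks with $\omega_t=0$. On blocks with $\omega_t=1$, let it be the reflection

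$$\mathbf H=\frac1{\sqrt2}\begin{bmatrix}1&1\\1&-1\end{bmatrix}.$$

Environments $\mathcal E^i$ and $\tilde{\mathcal E}^i$ target node $i$, except that $\tilde{\mathcal E}^{u_t}$ and $\tilde{\mathcal E}^{v_t}$ exchange labels when $\omega_t=1$.

**Reference experiment:** For the analysis, we also consider the experiment in which $F_t(W)$ in (1) is replaced by a standard Gaussian variable drawn afresh for each block and each sample. This variable is a true hidden confounder.

### 4.2 Algorithms

**Algorithm 1 – Two coupled environments:** For each pair with a common target, take samples $X_l$ and $\tilde X_l$ from its two environments. Minimize

$$L(Q)=\frac1N\sum_{l=1}^N\Big[\log\big(1+e^{-Q(X_l)}\big)+\log\big(1+e^{Q(\tilde X_l)}\big)\Big]$$

over $Q\in\mathcal Q$. From the matrix of the minimizer, take an eigenvector whose eigenvalue has the largest magnitude. Repeat on $C\log n$ disjoint batches, and return an estimate within angle $2\varepsilon/3$ of more than half of the estimates.

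**Algorithm 2 – Two uncoupled environments:** Estimate every $p_e$ to $L^1$ accuracy $(n\Lambda)^{-C}$. Choose any model in $\mathcal M_2(n,\Delta,\Lambda)$ that fits all the estimates to this accuracy. Run Algorithm 1 with the coupling of that model.

The third algorithm checks proposed density ratios against a restricted family of tests. Let $\mathcal T$ consist of the functions $\mathbf 1_Ae^{Q}$, where $Q\in\mathcal Q$ and $A$ is an intersection of at most $2n+1$ sets of the form $\{Q'\ge0\}$ or $\{Q'>0\}$ with $Q'\in\mathcal Q$.

**Definition 2 (Consistency).** A function $R\in\mathcal Q$ is $\eta$-consistent for $(a,b)$ if

$$\big|\mathbb E_b[h]-\mathbb E_a[he^R]\big|\le\eta$$

for all $h\in\mathcal T$ with $h\le1$ and $he^R\le1$.

If $a$ and $b$ share a target, then $\log(p_b/p_a)$ belongs to $\mathcal Q$ and is $0$-consistent.

**Algorithm 3 – Three uncoupled environments:** A *candidate* consists of an orthogonal matrix $\mathbf G'$, a partition of the $3n$ labels into triples indexed by its columns, and a centered Gaussian density $q'_e$ for each label. For labels $a,b$ in triple $j$, it proposes

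$$R_{ab}(x)=\log\frac{q'_b(g_j'^\top x)}{q'_a(g_j'^\top x)}.$$

Put $\eta=\varepsilon n^{-C}$. Return the columns of any candidate whose proposals are all $\eta/2$-consistent under the empirical distributions.

## 5 PROPERTIES OF THE INSTANCES AND ALGORITHMS

This section states the properties that drive the results. The remaining proofs are in Appendices A–C.

### 5.1 Properties of the Hard Instances

**Lemma 1 (Reflection Symmetry).** In the reference experiment, the law of the labeled data does not depend on $\omega$.

*Proof.* In each environment, the roots and the blocks are independent centered Gaussians. By (1), the latent covariance of a block that is not targeted is

$$\Sigma_0=\begin{bmatrix}1&1/6\\1/6&2/3\end{bmatrix}.$$

The interventions in the first list give

$$\Sigma_u=\begin{bmatrix}3&1\\1&1\end{bmatrix},\qquad\Sigma_v=\begin{bmatrix}1&0\\0&1\end{bmatrix},$$

and those in the second list give

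$$\tilde\Sigma_u=\begin{bmatrix}3/4&1/4\\1/4&3/4\end{bmatrix},\qquad\tilde\Sigma_v=\begin{bmatrix}1&0\\0&1/2\end{bmatrix}.$$

Conjugation by $\mathbf H$ acts as

$$\begin{bmatrix}x&y\\y&z\end{bmatrix}\longmapsto\frac12\begin{bmatrix}x+2y+z&x-z\\x-z&x-2y+z\end{bmatrix}.$$

It fixes $\Sigma_0,\Sigma_u,\Sigma_v$ and exchanges $\tilde\Sigma_u$ with $\tilde\Sigma_v$. The relabeling in Step 3 undoes this exchange. ∎

The next two lemmas transfer this ambiguity to models without confounders. Put

$$\rho=(1+2\Lambda^2)^{-r/2}.$$

**Lemma 2 (Apparent Confounding).** For each $\omega$, the law of the data, averaged over $F=(F_1,\dots,F_m)$, is within total variation distance $3n^2N\sqrt\rho$ of the reference law.

**Lemma 3 (Admissibility).** With probability at least $1-n^C\sqrt\rho$ over $F$, the model belongs to $\mathcal M_2(n,\Delta,\Lambda)$ for every $\omega$.

### 5.2 Analysis of Algorithm Steps

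Algorithm 2 relies on two facts. Models with different couplings are separated, and the class has a cover of controlled size.

**Lemma 4 (Stable Coupling).** If two models in $\mathcal M_2(n,\Delta,\Lambda)$ satisfy $\|p_e-p'_e\|_1\le(n\Lambda)^{-C}$ for every label $e$, then they have the same coupling.

**Lemma 5 (Covering).** For $0<\alpha<1$, the environment densities of $\mathcal M_2(n,\Delta,\Lambda)$ have an $L^1$ cover of radius $\alpha$ and log-cardinality at most $(n\Lambda/\alpha)^{C\Delta}$.

Exact log-ratios sum to zero around any closed sequence of environments. Algorithm 3 relies on the fact that consistent ones nearly do so, with a loss that is only polynomial in $n$.

**Lemma 6 (Cycle Sums).** Fix a model in $\mathcal M_3(n)$ and $0<\xi<1$. Let $e_0,\dots,e_L=e_0$ be labels with $L\le2n$, and let $R_t$ be $\eta$-consistent for $(e_{t-1},e_t)$. If $\eta\le\xi n^{-C}$, then the matrix of $R_1+\dots+R_L$ has Frobenius norm at most $4\xi$.

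To apply this lemma, view each environment as an edge between its true target and its proposed target. Lemma 6 implies that a true direction can correlate with a proposed direction only if every cycle through the first vertex passes through the second. With two interventions per node, the graph is a union of disjoint cycles, and Lemma 1 exploits a cycle of length four. With three interventions, at most one other vertex lies on all cycles through a given vertex, which forces the directions to agree.

## 6 CONCLUSION

Two uncoupled hard interventions per node identify a causal representation, but learning it from them can take exponentially many samples. In the family studied here, either the coupling or one more intervention per node makes the sample complexity polynomial.

The lower bound applies to every larger model class. The upper bounds are proved only for orthogonal transformations and Gaussian variance interventions, and they concern the latent variables rather than the DAG. We do not claim that Algorithms 2 and 3 are computationally efficient. An efficient version of Theorem 4 and its extension to nonlinear transformations are left open.

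## A Preliminary Facts

We use three standard results.

**(F1) Uniform convergence.** On a class of sets of VC dimension $v$, empirical probabilities are uniformly within $C\sqrt{(v+\log(1/\delta))/N}$ of the true ones, with probability at least $1-\delta$. A fixed Boolean combination of $L$ sets $\{Q\ge0\}$ or $\{Q>0\}$, with each $Q$ ranging over $\mathcal Q$, gives a class with $v=O(n^2L\log(2L))$.

**(F2) Gebelein's inequality.** If $U,U'$ are jointly Gaussian standard vectors with $\mathbb E[UU'^\top]=t\mathbf I$, then

$$|\mathrm{Cov}(h(U),h'(U'))|\le|t|\sqrt{\mathrm{Var}\,h(U)\,\mathrm{Var}\,h'(U')}.$$

**(F3) Yatracos' estimator** (Devroye and Lugosi, 2001, Chapters 6–7). Given $J$ densities, one of which is within $L^1$ distance $\alpha$ of the true density, one can select from them a density with error at most $3\alpha+C\sqrt{\log(2J/\delta)/N}$, with probability at least $1-\delta$.

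**Proposition 1.** There are absolute constants $c_0,\theta>0$ such that every model in $\mathcal M_k(n)$ has the following properties.

1. If $Q\in\mathcal Q$ has matrix $\mathbf M$ and $\|Q\|=\|Q\|_{L^2(P_e)}$, then $\|\mathbf M\|_F\le2\|Q\|$ and $P_e(|Q|\ge\|Q\|/2)\ge4c_0$.
2. For all interventional environments $a,b$ and events $A$, $P_b(A)\le CP_a(A)^\theta$.

*Proof.* Orthogonal conjugation preserves Frobenius norms. Assumption 2 therefore gives $\|Q\|\ge\|\mathbf M\|_F/2$ and

$$\|Q\|_{L^4}\le|\mathbb E_eQ|+16\|\mathbf M\|_F\le33\|Q\|.$$

The Paley–Zygmund inequality for $Q^2$ proves part 1.

For part 2, let $i,j$ be the targets of $a,b$. Then

$$|\log(p_b/p_a)|\le C(1+Z_i^2+f_i^2+Z_j^2+f_j^2).$$

Under $P_b$, each $Z_l$ is sub-Gaussian with an absolute constant. So is $f_l=Z_l-N_l$ for $l\ne j$. So is $f_j$, because the parents of $j$ keep their observational law. Hence $P_b(A)\le e^tP_a(A)+Ce^{-ct}$ for all $t\ge0$. Optimizing over $t$ proves the claim. ∎

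## B Proofs of the Impossibility Result

Let $W,W'$ come from two distinct samples, in any environments. The coordinates of $W-W'$ are independent centered Gaussians with variances $v_j\ge2$. Thus

$$\mathbb E\kappa(W,W')^2\le\mathbb E\kappa(W,W')=\prod_{j=1}^r(1+\Lambda^2v_j)^{-1/2}\le\rho.\tag{2}$$

### B.1 Proof of Lemma 2

There are $T=(2n+1)N\le3nN$ samples. Their roots have the same law in both experiments, so we condition on them.

For each block, the vector $(F_t(W_l))_{l\le T}$ is $\mathcal N(0,\mathbf K)$ with $\mathbf K_{ll'}=\kappa(W_l,W_{l'})$. Its reference counterpart is $\mathcal N(0,\mathbf I)$. In both experiments these vectors are independent across blocks. The data are the same function of these vectors, the roots, and independent noise.

Suppose $\|\mathbf K-\mathbf I\|_F\le1/2$. The inequality $x-\log(1+x)\le x^2$ on $[-1/2,1/2]$ gives

$$\mathrm{KL}\big(\mathcal N(0,\mathbf K)\,\|\,\mathcal N(0,\mathbf I)\big)\le\tfrac12\|\mathbf K-\mathbf I\|_F^2.$$

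By Pinsker's inequality, the total variation distance is at most $2\|\mathbf K-\mathbf I\|_F$. This bound is trivial when $\|\mathbf K-\mathbf I\|_F>1/2$.

By (2), $\mathbb E\|\mathbf K-\mathbf I\|_F\le T\sqrt\rho$. Summing over the $m\le n/2$ blocks gives $2mT\sqrt\rho\le3n^2N\sqrt\rho$. ∎

### B.2 Proof of Lemma 3

The assumptions do not involve $\omega$. Assumption 1 and the in-degree bound hold by construction.

**Assumption 2.** Fix an environment, and write $\bar{\mathbb E}$ for expectation under its reference law. A single sample, averaged over $F$, has exactly this law.

Let $Z,Z'$ be two samples that share $F$. Their roots are independent. Given the roots, $(F_t(W))_t$ and $(F_t(W'))_t$ are standard Gaussian vectors with cross-covariance $\kappa(W,W')\mathbf I$, and the noises are independent.

For a function $h$, let $\sigma_h,\sigma'_h$ be the conditional standard deviations of $h(Z),h(Z')$ given the roots. By (F2), Cauchy–Schwarz, and (2),

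$$\mathrm{Var}_F\big(\mathbb E[h(Z)\mid F]\big)=\mathrm{Cov}(h(Z),h(Z'))\le\mathbb E[\kappa\,\sigma_h\sigma'_h]\le\sqrt\rho\;\bar{\mathbb E}h^2.\tag{3}$$

The reference law is centered Gaussian. Its coordinate variances are at most $3$, and the matrices in Lemma 1 show that its covariance eigenvalues lie in $[1/2,7/2]$. Consequently,

$$\bar{\mathbb E}e^{Z_i^2/16}<1.3,\qquad\bar{\mathbb E}e^{Z_i^2/8}\le2.$$

Under this law, $\|Y\|_{L^2}=\sqrt2\,\|\Sigma^{1/2}\mathbf M\Sigma^{1/2}\|_F\in[0.7,5]$. Gaussian hypercontractivity gives $\|Y\|_{L^4}\le3\|Y\|_{L^2}\le15$. So the reference law satisfies Assumption 2 with slack.

Apply (3) to the functions $e^{z_i^2/16}$ and to all monomials of degree at most $8$. Each has $\bar{\mathbb E}h^2\le C$. By Chebyshev's inequality and a union bound, all their expectations, in all environments, are within $cn^{-4}$ of the reference values, except with probability $n^C\sqrt\rho$.

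Since $\sum_{ij}|\mathbf M_{ij}|\le n$, the second and fourth moments of $Y$ then differ from their reference values by $O(c)$, uniformly in $\mathbf M$. Taking $c$ small proves Assumption 2.

**Assumption 3.** For a multi-index $\alpha$ of order one or two, let $D(w)=\Lambda^{-|\alpha|}\partial^\alpha F_t(w)$. This is a centered Gaussian variable. Its variance is $1$ for order one, and $1$ or $3$ for order two.

Put $y=\Lambda(w-w')$. The covariance of $D(w)$ and $D(w')$ is $e^{-\|y\|^2/2}$ times a fixed polynomial in at most two coordinates of $y$. Their correlation is thus at most $C\sqrt{\kappa(w,w')}$ in magnitude.

Take $p=4$ for order one and $p=2$ for order two. By (F2) and (2), $\mathbb E[D(W)^p\mid F]$ has mean at most $3$ and variance at most $C\sqrt\rho$. All $O(n^4)$ such quantities are therefore at most $4$, except with probability $n^C\sqrt\rho$.

The coefficients of $F_t$ in (1) have magnitude at most $1/2$, and the remaining derivative equals $1/3\le\Lambda$. Assumption 3 follows. ∎

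**Remark 1.** The same proof applies after adding a third intervention with variance $3/2$ at each root and $2$ at each block node. Theorems 3 and 4 therefore both cover the latent models that are hard in Theorem 1, apart from an event of probability $n^C\sqrt\rho$.

### B.3 Proof of Theorem 1

Use the prior of Section 4.1, conditioned on the event of Lemma 3. By Lemmas 1–3, the joint law of $\omega$ and the data is within total variation distance

$$3n^2N\sqrt\rho+n^C\sqrt\rho$$

of a law under which $\omega$ is uniform and independent of the data. Since $\rho^{-1/2}=(1+2\Lambda^2)^{(\Delta-1)/4}$, this distance is at most $0.01/n$ when the constant in the theorem is large enough. The DAG, the nodes' variances, and the targets in the first list are the same for all instances. It remains to analyze a learner whose output is independent of $\omega$.

Different values of $\omega$ give different couplings, so a guess of the coupling is correct with probability at most $2^{-m}$.

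The possible columns of $\mathbf G$ span the $n-2m$ root axes and four lines in each block. These lines are pairwise at angle at least $\pi/4$. Say that an output *hits* a line if it makes an angle less than $\pi/8$ with it. Each output hits at most one line. A given list of outputs therefore achieves $\varepsilon$-recovery for at most one $\omega$, an event of probability at most $2^{-m}$.

Finally, suppose the outputs hit $a\le n-2m$ root axes. They then hit at most $n-a$ block lines, each of which is a column with probability $1/2$. The expected number of columns hit is at most $a+(n-a)/2\le n-m$.

Returning to the true joint law changes each probability by at most $0.01/n$ and the expected count by at most $0.01$. ∎

## C Proofs of the Achievability Results

We prove Theorem 3 first, since Theorem 2 uses it.

### C.1 Proof of Theorem 3

Let $p,\tilde p$ be the densities of the two environments with target $i$, and let $P$ be the law of the first. All other mechanisms cancel, so

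$$Q^*:=\log(p/\tilde p)=a^*+\lambda(g_i^\top x)^2,\qquad|a^*|\le C,\quad c\le|\lambda|\le C.$$

Equip $\mathcal Q$ with the $L^2(P)$ norm. Its dimension is at most $n^2$.

**Gradient.** Put $w=\tilde p/(p+\tilde p)$. The derivative of $L$ at $Q^*$ in direction $Q$ is

$$\frac1N\sum_l\Big[-Q(X_l)w(X_l)+Q(\tilde X_l)\big(1-w(\tilde X_l)\big)\Big].$$

It has mean zero and variance at most

$$\frac1N\int Q^2\frac{p\tilde p}{p+\tilde p}\le\frac{\|Q\|^2}N.$$

Summing over an orthonormal basis and applying Markov's inequality gives $\|\nabla L(Q^*)\|\le Cn/\sqrt N$ with probability at least $0.95$.

**Curvature.** By Proposition 1 and Chebyshev's inequality, there is an absolute constant $b$ such that, whenever $\|Q\|=1$, the set

$$A_Q=\{1/2\le|Q|\le b,\ |Q^*|\le b\}$$

has $P$-probability at least $2c_0$. By (F1), when $N\ge Cn^2$, all these sets have empirical probability at least $c_0$, with probability at least $0.95$.

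The logistic loss is convex, and its second derivative is bounded below on $[-2b,2b]$. On the two events above, for $\|Q\|=1$ and $0\le t\le1$,

$$L(Q^*+tQ)-L(Q^*)\ge-Ctn/\sqrt N+ct^2.$$

**Conclusion.** By convexity, for $N\ge Cn^2$ a minimizer exists and lies within $Cn/\sqrt N$ of $Q^*$. By Proposition 1, its matrix is $\lambda g_ig_i^\top+\mathbf E$ with $\|\mathbf E\|_F\le Cn/\sqrt N$. Projecting the eigenvector equation onto $g_i^\perp$ gives

$$\sin\angle(\hat g_i,g_i)\le\frac{\|\mathbf E\|_F}{|\lambda|-\|\mathbf E\|_F}.$$

A batch of size $Cn^2/\varepsilon^2$ thus has error at most $\varepsilon/3$ with probability at least $0.9$. With $C\log n$ batches, a majority has this accuracy for every node, with probability at least $5/6$. The estimate sought by Algorithm 1 then exists and has error at most $\varepsilon$. ∎

### C.2 Proof of Lemma 4

**Regularity.** Put $\psi_e=\sqrt{p_e}$ and $s_e=\nabla\log p_e$. In latent coordinates,

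$$s_e=-\sum_i\sigma_i^{-2}\nu_i\nabla\nu_i,\qquad\nu_i=z_i-f_i(z_{\mathrm{Pa}(i)}),$$

where $f_i$ is replaced by $0$ and $\sigma_i$ by $\tau_e$ at the target. The variable $\nu_i(Z)$ is Gaussian and independent of $\nabla\nu_i(Z)$ and $\nabla^2\nu_i(Z)$. Assumption 3 therefore bounds $\mathbb E_e\|s_e\|^4$ and $\mathbb E_e\|\nabla s_e\|_F^2$ by $(n\Lambda)^C$.

We have $\nabla\psi_e=\psi_es_e/2$ and $\nabla^2\psi_e=\psi_e(\nabla s_e/2+s_es_e^\top/4)$. Together with Assumption 2, this gives

$$\|\nabla\psi_e\|_2,\ \ \|\nabla^2\psi_e\|_2,\ \ \big\|\,\|x\|\psi_e\big\|_2\ \le\ B:=(n\Lambda)^C.\tag{4}$$

**Weighted score changes.** For labels $a,b$, define a seminorm on $\mathbb R^n$ by

$$|w|_{ab}=\int\big|w^\top(\psi_b\nabla\psi_a-\psi_a\nabla\psi_b)\big|=\frac12\int\sqrt{p_ap_b}\,\big|w^\top(s_a-s_b)\big|.$$

Primes refer to the second model. Let $\zeta=\max_e\|\psi_e-\psi'_e\|_2$, so that $\zeta^2\le\max_e\|p_e-p'_e\|_1$. The inequality $\|\nabla h\|_2^2\le\|h\|_2\|\nabla^2h\|_2$ and (4) give, for unit $w$,

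$$|w|_{ab}\le2B,\qquad\big||w|_{ab}-|w|'_{ab}\big|\le\delta:=2B\zeta+2\sqrt{2B\zeta}.\tag{5}$$

There is an absolute constant $\gamma>0$ with the following properties.

- **(S1)** If $a$ targets $i$, then $|g_i|_{a0}\ge\gamma$, and $|g_l|_{a0}=0$ for $l\notin\overline{\mathrm{Pa}}(i)$.
- **(S2)** If $a\ne b$ both target $i$, then $|g_i|_{ab}\ge\gamma$, and $|g_l|_{ab}=0$ for $l\ne i$.

The zeros hold because unchanged mechanisms cancel. For the lower bound in (S1), integrate out the nodes after $i$ in a causal order, and fix those before it. The geometric mean of the two densities of $z_i$ is a Gaussian density with variance in $[1/4,4]$, multiplied by a factor of at least $ce^{-Cf_i^2}$. The score difference is affine in $z_i$, with slope of magnitude at least $c$. Hence

$$|g_i|_{a0}\ge c\,\mathbb E_0e^{-Cf_i^2}\ge\gamma,$$

by Jensen's inequality and $\mathbb E_0f_i^2\le\mathbb E_0Z_i^2\le C$. The same calculation with $f_i=0$ proves (S2).

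**The eldest mismatch.** Call a node $l$ of the first model *matched* if its two labels also share a target $l'$ in the second. By (S2) and (5),

$$|g_l^\top g'_j|\le\delta/\gamma\qquad\text{for matched }l\text{ and }j\ne l'.\tag{6}$$

Suppose the couplings differ. Choose an unmatched node $i$ whose parents are all matched. Its labels $a,b$ have distinct targets $j_a,j_b$ in the second model. By acyclicity, we may name them so that $j_b$ is not a parent of $j_a$.

Put $w=g'_{j_b}$. The node $j_b$ differs from $l'$ for every matched $l$, since $b$ is not a label of $l$. Expand $w$ in the basis $(g_l)$ and use (S1), (5), and (6). For $e\in\{a,b\}$, this gives

$$\Big||w|'_{e0}-|g_i^\top w|\,|g_i|_{e0}\Big|\le\delta':=\delta+2nB\delta/\gamma.$$

For $e=a$, we have $|w|'_{a0}=0$, so $|g_i^\top w|\le\delta'/\gamma$. For $e=b$, it follows that

$$\gamma\le|w|'_{b0}\le(2B/\gamma+1)\delta'.$$

This is impossible when $\zeta\le(n\Lambda)^{-C}$ with $C$ large. ∎

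### C.3 Proof of Lemma 5

We partition the densities into cells of small diameter. Fix $0<\zeta<1$, and first partition by the DAG, of which there are at most $2^{n^2}$.

**Marginals.** For $S=\overline{\mathrm{Pa}}(i)$, let $\psi_S$ be the square root of the density of $Z_S$. Marginalization does not increase Fisher information. By (4), the coefficients $c_\beta$ of $\psi_S$ in the basis of Hermite functions satisfy

$$\sum_\beta(2|\beta|+|S|)c_\beta^2=\|\nabla\psi_S\|_2^2+\big\|\,\|z\|\psi_S\big\|_2^2\le2B^2.$$

Truncating at degree $B^2/\zeta^2$ changes $\psi_S$ by at most $\zeta$. The truncation lies in a unit ball of dimension at most $(B^2/\zeta^2+1)^{\Delta+1}$. A $\zeta$-net of this ball partitions the marginal densities into cells of $L^1$ diameter at most $8\zeta$.

**Joint laws.** Suppose two latent laws on the same DAG have all these marginals in the same cells. Replace their conditional densities one at a time (compare Daskalakis and Pan, 2017). This gives

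$$\|p-p'\|_1\le\sum_i\mathbb E_p\big\|p_i(\cdot\mid Z_{\mathrm{Pa}(i)})-p'_i(\cdot\mid Z_{\mathrm{Pa}(i)})\big\|_1\le2\sum_i\big\|p_{\overline{\mathrm{Pa}}(i)}-p'_{\overline{\mathrm{Pa}}(i)}\big\|_1\le16n\zeta.$$

**Transformations.** Partition the orthogonal matrices into at most $(CB^2/\zeta)^{n^2}$ cells of operator-norm diameter $\zeta/B^2$. Within a cell, $\mathbf G^\top\mathbf G'=e^{\mathbf A}$ for a skew-symmetric $\mathbf A$ with $\|\mathbf A\|\le2\zeta/B^2$. Differentiating $p(e^{t\mathbf A}z)$ in $t$ and using (4) shows that changing $\mathbf G$ to $\mathbf G'$ moves the density by at most

$$\|\mathbf A\|\int\|z\|\,\|\nabla p\|\le4\zeta.$$

The common refinement has diameter at most $20n\zeta$ and log-cardinality at most $(nB/\zeta)^{C\Delta}$. Take $\zeta=\alpha/(20n)$. ∎

### C.4 Proof of Theorem 2

By Lemma 5 and (F3), $(n\Lambda)^{C\Delta}$ samples estimate all $2n+1$ densities to within half the tolerance of Lemma 4, with probability at least $5/6$. On this event the true model fits the estimates, and every model that fits them has the true coupling. Algorithm 1 with the true coupling succeeds with probability at least $5/6$. A union bound completes the proof. ∎

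### C.5 Proof of Lemma 6

Put $Q_0=0$ and $Q_t=R_1+\dots+R_t$. Let $A$ be a set allowed in $\mathcal T$, let $Q\in\mathcal Q$, and put $h_s=\mathbf 1_Ae^{Q-Q_s}$. Then $h_se^{R_s}=h_{s-1}$. If $h_0,\dots,h_t$ are all bounded by $H$, rescaling and telescoping Definition 2 gives

$$\big|\mathbb E_{e_t}h_t-\mathbb E_{e_0}h_0\big|\le2n\eta H.\tag{7}$$

**Step 1: The partial sums are rarely very negative.** For $\beta>0$, let

$$B_t=\{Q_t<-\beta\}\cap\bigcap_{1\le s<t}\{Q_s\ge-\beta\}.$$

On $B_t$, we have $Q_t\le Q_s$ for all $s\le t$. Apply (7) with $A=B_t$, $Q=Q_t$, and $H=1$. This gives $P_{e_t}(B_t)\le e^{-\beta}+2n\eta$. By Proposition 1,

$$P_{e_0}\Big(\min_tQ_t<-\beta\Big)\le Cn(e^{-\beta}+2n\eta)^\theta\le c_0,$$

provided $e^\beta$ and $1/\eta$ are at least sufficiently large powers of $n$. Fix such a $\beta$ with $e^\beta=n^{O(1)}$.

**Step 2: The full sum is usually small.** Let

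$$A_\pm=\Big\{\min_tQ_t\ge-\beta\Big\}\cap\{\pm Q_L\ge\xi\}.$$

Apply (7) with $A=A_\pm$, $Q=0$, $t=L$, and $H=e^\beta$. Since $e_L=e_0$,

$$\big|\mathbb E_{e_0}\big[\mathbf 1_{A_\pm}(e^{-Q_L}-1)\big]\big|\le2n\eta e^\beta.$$

On each of these two sets, $e^{-Q_L}-1$ has constant sign and magnitude at least $\xi/2$. When $\eta\le\xi n^{-C}$, it follows that

$$P_{e_0}(|Q_L|\ge\xi)\le c_0+8n\eta e^\beta/\xi\le2c_0.$$

Proposition 1 now forces $\|Q_L\|_{L^2(P_{e_0})}\le2\xi$. The matrix of $Q_L$ therefore has Frobenius norm at most $4\xi$. ∎

### C.6 Proof of Theorem 4

Put $\xi=c\varepsilon/\sqrt n$ with $c$ small, and let $\eta=\xi n^{-C}$ be as in Lemma 6.

**Step 1: Sampling error.** If $h=\mathbf 1_Ae^Q\in\mathcal T$ and $h\le1$, then

$$\mathbb E_eh=\int_0^1P_e(A\cap\{Q>\log t\})\,dt.$$

The sets in this integral form a class of VC dimension $O(n^3\log n)$. By (F1),

$$N=Cn^3\eta^{-2}\log n\le n^{O(1)}\varepsilon^{-2}$$

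samples estimate all these expectations, in all environments, to within $\eta/4$ with probability at least $2/3$. On this event, the true candidate passes the test in Algorithm 3. Moreover, all proposals of any passing candidate are $\eta$-consistent. Fix a passing candidate.

**Step 2: Cycles separate directions.** Form a bipartite multigraph $\Gamma$. One side consists of the true nodes, and the other consists of the candidate's triples. Each label is an edge between its true target and its triple, so $\Gamma$ is $3$-regular.

Take a simple cycle, allowing a pair of parallel edges. It has length at most $2n$. At each vertex, assign to the two incident cycle edges the true log-ratio or the proposed one, according to the side of that vertex. Lemma 6 gives

$$\big\|\mathbf G\,\mathrm{diag}(\alpha)\,\mathbf G^\top-\mathbf G'\mathrm{diag}(\alpha')\,\mathbf G'^\top\big\|_F\le4\xi,$$

where $\alpha$ and $\alpha'$ vanish off the cycle. By Assumption 1, $|\alpha_i|\ge1/384$ for every true node $i$ on the cycle.

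Multiplying by $g_i^\top$ on the left and $g'_j$ on the right gives $|\alpha_i-\alpha'_j|\,|g_i^\top g'_j|\le4\xi$. Hence

$$|g_i^\top g'_j|\le C\xi\quad\text{whenever some cycle contains }i\text{ but not }j.\tag{8}$$

**Step 3: There are enough cycles.** By König's theorem, $\Gamma$ is a union of three perfect matchings. Any two of them form disjoint cycles, so every edge lies on a cycle.

Fix a true node $i$ and a cycle $\mathcal C$ through it. The third edge at $i$ lies on another cycle, which returns to $i$ along an edge of $\mathcal C$. Follow this second cycle from $i$, starting with the third edge, until it first meets $\mathcal C$. It does so at a vertex $x\ne i$.

This path and the two arcs of $\mathcal C$ are three internally disjoint paths from $i$ to $x$. Any two of them form a cycle, and only $i$ and $x$ lie on all three of these cycles. So (8) applies to every triple $j\ne x$.

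Since $\sum_j(g_i^\top g'_j)^2=1$, the vertex $x$ must be a triple, and

$$\sin\angle(g_i,g'_x)\le C\sqrt n\,\xi.$$

By the choice of $\xi$, this angle is at most $\varepsilon$. The map $i\mapsto x$ is injective, because the $g_i$ are orthogonal and $\varepsilon<\pi/8$. The returned columns therefore achieve $\varepsilon$-recovery. ∎
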